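# Sharp rates and constants for decomposed outer approximations of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tawarmalani and Sahinidis proved that linearizing the parts of a monotone convex composition separately gives a relaxation at least as tight as linearizing the whole function at the same points. We determine how much is gained.

We give an exact formula for both relaxation gaps, for decompositions of any depth. We then consider decompositions into nondegenerate analytic convex functions, or their perspectives, over a polytope. The best $r$ points leave a gap of order $r^{-2/d}$ with decomposition and $r^{-2/\bar d}$ without it. Here $d$ is the largest rank of the curvature of a single part, and $\bar d$ is the largest rank of the Hessian of the whole function.

For these decompositions, we find the leading constant of the gap volume for random points drawn from a regular distribution. We also find it for optimal points, provided the arguments of any two parts of rank $d$ either determine each other or jointly have rank greater than $d$. When $d$ equals the number of variables and these arguments are injective, decomposition saves a positive fraction of the optimal volume unless all parts have proportional curvature.

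**Key words.** Outer approximation – Factorable programming – Extended formulations – Optimal quantization – Hypergraph matching

## 1. Introduction

Solvers for global and mixed-integer nonlinear optimization often split a convex function into elementary parts and generate gradient cuts part by part. This practice rests on the main theorem of Tawarmalani and Sahinidis [16, Theorem 1]. For a monotone composition $h=g\circ f$ of convex functions and given linearization points, the relaxation $S_2$ built from cuts for $f$ and $g$ lies inside the relaxation $S_1$ built from cuts for $h$. The theorem does not say how much tighter $S_2$ is.

The gain has been measured for particular functions. For separable functions of $k$ variables, $r$ points in $S_2$ can do the work of $r^k$ points in $S_1$ [16, Proposition 5]. Hijazi et al. [12] gave a ball constraint that needs $2^k$ cuts before decomposition and $O(k)$ after it. The idea was carried to second-order cones in [17] and to disciplined convex programs in [14]. Further containment theorems, for nonconvex compositions, appear in [11, 19].

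Precise asymptotics are available for the approximation of a single function or body. Gruber [9, 10] treated optimal supporting hyperplanes, and Böröczky and Reitzner [2] treated random ones. These results are closely related to Zador's quantization theorem [18, 8] and its Bregman version [4]. Pirani [15] bounds the number of gradient cuts for one function through the span of the ranges of its Hessians.

In this paper, we develop the corresponding theory for $S_2$, which to our knowledge has been missing. The difficulty is that all parts share the same points. Each part sees these points through its own nonlinear map and measures distances with its own Hessian.

In Section 2, we replace the containment $S_2\subseteq S_1$ by an identity for the two gaps. From Section 3 on, the domain is a polytope and the parts are analytic and nondegenerate (Assumption A). Theorem 2 shows that $r$ optimal points in $S_2$ are worth $\Theta(r^{\bar d/d})$ points in $S_1$. In particular, the power $r^k$ arises for every such decomposition into univariate parts whose total Hessian is nonsingular somewhere. Theorem 3 gives the exact constant for random points from a regular distribution.

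Section 4 contains the main result, Theorem 4. It determines the optimal gap volume asymptotically within a factor $\Gamma(2+2/d)$, and exactly under the condition on pairs of parts stated in the abstract. The optimal points come from an almost perfect matching in a hypergraph. In the full-rank case with injective arguments, we also characterize when the gain vanishes asymptotically. Section 5 works out two examples.

## 2. The gap of a recursive decomposition

Let $X\subseteq\mathbb R^k$ be convex. A *decomposition* of $h:X\to\mathbb R$ is a sequence of convex functions $F_1,\dots,F_n$ such that $h=y_n$, where

$$y_v(x)=F_v(w_v(x)),\qquad w_v(x)=(x,y_1(x),\dots,y_{v-1}(x)).$$

For each $p\in X$, fix a subgradient $s_v(p)$ of $F_v$ at $w_v(p)$, namely the gradient if $F_v$ is differentiable. We assume monotonicity: the component $s_{vu}(p)$ belonging to $y_u$ is nonnegative for all $u<v$. The cut at $p$ and its error at $x$ are

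$$\ell_v^p(w)=y_v(p)+s_v(p)(w-w_v(p)),\qquad D_v(x,p)=y_v(x)-\ell_v^p(w_v(x))\ge0.$$

For $\mathbf p=(p_1,\dots,p_n)\in X^n$, let $L^{\mathbf p}(x)$ be the value of $\phi_n$ in the recursion

$$\phi_v=\ell_v^{p_v}(x,\phi_1,\dots,\phi_{v-1}),\qquad v=1,\dots,n. \tag{1}$$

Define nonnegative multipliers by

$$\lambda_n(\mathbf p)=1,\qquad \lambda_u(\mathbf p)=\sum_{v>u}\lambda_v(\mathbf p)s_{vu}(p_v)\quad(u<n). \tag{2}$$

When all entries of $\mathbf p$ equal $p$, we write $L^p$ and $\lambda_v(p)$. By the chain rule, $L^p$ is the linearization of $h$ at $p$. For a finite nonempty $P\subset X$, define subsets of $\mathbb R\times X$ by

$$S_1(P)=\{(\gamma,x)\mid \gamma\ge L^p(x)\ \ \forall p\in P\},$$

$$S_2(P)=\{(\gamma,x)\mid \exists\phi:\ \gamma\ge\phi_n,\ \ \phi_v\ge\ell_v^p(x,\phi_1,\dots,\phi_{v-1})\ \ \forall v,\ \forall p\in P\}.$$

Their gaps are $e_i(x;P)=h(x)-\min\{\gamma\mid(\gamma,x)\in S_i(P)\}$.

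**Theorem 1.** *Let $R(x,\mathbf p)=\sum_v\lambda_v(\mathbf p)D_v(x,p_v)$. Then $R(x,\mathbf p)=h(x)-L^{\mathbf p}(x)$, and*

$$e_2(x;P)=\min_{\mathbf p\in P^n}R(x,\mathbf p),\qquad e_1(x;P)=\min_{p\in P}R(x,(p,\dots,p)).$$

*Proof.* Let $\phi$ solve (1), and put $\epsilon_v=y_v(x)-\phi_v$. Then

$$\epsilon_v=D_v(x,p_v)+\sum_{u<v}s_{vu}(p_v)\epsilon_u.$$

Multiply by $\lambda_v(\mathbf p)$ and sum over $v$. By (2), the terms $\epsilon_u$ with $u<n$ cancel, leaving $\epsilon_n=R(x,\mathbf p)$. This also gives the formula for $e_1$.

By monotonicity, every $\phi$ that is feasible in $S_2(P)$ dominates the solution of (1) for every $\mathbf p\in P^n$. Conversely, choose $p_1,p_2,\dots$ in turn to maximize the right side of (1). The resulting $\phi$ is feasible. Thus the least feasible $\gamma$ is $\max_{\mathbf p\in P^n}L^{\mathbf p}(x)$. □

*Remark 1.* Take one $F_v$ for each nonlinear $f_i$, and let $F_n$ be $g$ with the affine $f_i$ substituted. This is the setting of [16], with vector-valued $g$ treated componentwise. The containment $S_2\subseteq S_1$ says that a minimum over $P^n$ is at most the minimum over its diagonal.

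For compact $X$, let $V_i(P)=\int_Xe_i(x;P)\,dx$ be the volume between the relaxation and the epigraph. We study

$$V_i(r)=\inf_{|P|\le r}V_i(P),\qquad U_i(r)=\inf_{|P|\le r}\ \sup_{x\in X}e_i(x;P).$$

### 2.1. Non-differentiable parts

Combined with Dudley's covering argument [6], Theorem 1 gives a rate without any smoothness.

**Proposition 1.** *Let $X$ be compact. Suppose that each $F_v$ is an affine function plus $\varphi_v\circ A_v$, where $A_v$ is affine and $\varphi_v:\mathbb R^d\to\mathbb R$ is convex. Let the cuts come from subgradients of the $\varphi_v$. Then $U_2(r)=O(r^{-2/d})$.*

*Proof.* Put $z=A_v\circ w_v$, and let $\sigma(p)$ be the chosen subgradient of $\varphi_v$ at $z(p)$. Then

$$D_v(x,p)\le(\sigma(x)-\sigma(p))\cdot(z(x)-z(p))\le\tfrac14|(z+\sigma)(x)-(z+\sigma)(p)|^2.$$

The set $(z+\sigma)(X)\subset\mathbb R^d$ is bounded. Hence some $\lfloor r/n\rfloor$ points $p$ give $\min_pD_v(x,p)=O(r^{-2/d})$ uniformly in $x$. Take the union of these points over $v$, and note that the multipliers are bounded. □

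## 3. Asymptotic size of the gap

We write $H[\xi]=\xi^{\mathsf T}H\xi$, and $\omega_d$ for the volume of the unit ball of $\mathbb R^d$. The following assumption holds for the rest of the paper.

**Assumption A.** The set $X$ is a $k$-dimensional polytope, $h$ is not affine, and every $v$ satisfies:

1. $F_v$ is an affine function plus $t_v\,\varphi_v(A_v/t_v)$, where $A_v$ and $t_v$ are affine and $t_v>0$ on $w_v(X)$. We write $t_v(x)$ and $z_v(x)$ for the values of $t_v$ and $A_v/t_v$ at $w_v(x)$.
2. $\varphi_v$ is real analytic near a compact convex set $Z_v\supseteq z_v(X)$. Its Hessian is positive semidefinite on $Z_v$ and positive definite at some point of $z_v(X)$.
3. $\lambda_v$ is not identically zero on $X$.

We call $\varphi_v$ an *atom* and $z_v$ its *argument*. Ordinary atoms have $t_v=1$. General $t_v$ admits the perspective functions used in conic formulations. An affine $F_v$ counts as an atom without arguments.

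### 3.1. The order of the gap

Direct calculation shows that $s_v(p)$ is a continuous function of $z_v(p)$, and that

$$D_v(x,p)=t_v(x)B_v(z_v(x),z_v(p)),\qquad B_v(z,z')=\int_0^1\theta\,\nabla^2\varphi_v(z+\theta(z'-z))[z'-z]\,d\theta. \tag{3}$$

Thus $B_v(z,z')\le C|z-z'|^2$ on $Z_v\times Z_v$. If $z$ ranges over a compact set on which $\nabla^2\varphi_v$ is positive definite, then also $B_v(z,z')\ge c|z-z'|^2$ for all $z'\in Z_v$.

Differentiating the identity of Theorem 1 twice gives

$$\nabla^2h=\sum_vQ_v,\qquad Q_v=\lambda_vt_v\,\nabla z_v^{\mathsf T}\,\nabla^2\varphi_v(z_v)\,\nabla z_v.$$

Let $d_v$ and $\bar d$ be the maximal ranks of $Q_v$ and $\nabla^2h$ on $X$. Put $d=\max_vd_v$, so that $1\le d\le\bar d\le k$.

Let $\Omega$ be the set of interior points of $X$ at which all $\lambda_v$ are positive, all $\nabla^2\varphi_v(z_v)$ are positive definite, and every map $(z_v)_{v\in J}$, $J\subseteq\{1,\dots,n\}$, has its maximal rank. By analyticity, $\Omega$ is open and has full measure in $X$. On $\Omega$, the map $z_v$ has rank $d_v$ and $(z_1,\dots,z_n)$ has rank $\bar d$.

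We use the following standard consequences of uniformization and stratification of subanalytic sets.

**Lemma 1 ([1, 5]).** *Let $z$ be real analytic near $X$, with maximal rank $j\ge1$. Then $z(X)$ is a finite union of Lipschitz images of $[0,1]^j$. Outside a closed subanalytic set of dimension less than $j$, it is a $j$-dimensional analytic submanifold. The image of $\{x\in X\mid\operatorname{rank}\nabla z(x)<j\}$ is a compact subanalytic set of dimension less than $j$.*

In particular, for every $N$ there is a set $P\subset X$ of at most $N$ points such that

$$\operatorname{dist}(z(x),z(P))\le CN^{-1/j}\qquad\text{for all }x\in X. \tag{4}$$

**Lemma 2.** *Let $T(x,\mathbf p)=\sum_v|z_v(x)-z_v(p_v)|^2$.*

*(a) $R\le CT$ on $X\times X^n$.*

*(b) For every compact $\mathcal K\subset\Omega$ there is $c>0$ such that $R\ge cT$ on $\mathcal K\times X^n$.*

*(c) For fixed $x\in\Omega$, as $\max_v\operatorname{dist}(z_v(x),z_v(P))\to0$,*

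$$e_2(x;P)=(1+o(1))\sum_v\lambda_v(x)\min_{p\in P}D_v(x,p).$$

*Proof.* Part (a) follows from (3), since the multipliers are bounded.

For (b), suppose that $x^j\to x$ in $\mathcal K$ and $R(x^j,\mathbf p^j)\to0$. We argue by descending induction on $v$. If $z_u(p_u^j)\to z_u(x)$ for all $u>v$, then $\lambda_v(\mathbf p^j)\to\lambda_v(x)>0$ by (2). Hence $D_v(x^j,p_v^j)\to0$, and so $z_v(p_v^j)\to z_v(x)$.

By compactness, there is therefore $\epsilon>0$ such that all multipliers are bounded away from zero when $x\in\mathcal K$ and $R\le\epsilon$. In that case (b) follows from (3). When $R>\epsilon$, it follows because $T$ is bounded.

For (c), consider a tuple that minimizes $R$ and a tuple that minimizes each $D_v$ separately. By (a), (b) and (3), both satisfy $T\to0$. Hence $\lambda_v(\mathbf p)/\lambda_v(x)\to1$ for both. The first tuple gives the lower estimate and the second gives the upper estimate. □

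**Theorem 2.** *Under Assumption A,*

$$U_2(r),\ V_2(r)=\Theta(r^{-2/d}),\qquad U_1(r),\ V_1(r)=\Theta(r^{-2/\bar d}).$$

*Proof.* For the upper bounds on $S_2$, apply (4) to each nonconstant $z_v$ with $N=\lfloor r/n\rfloor$, and take the union. For $S_1$, apply (4) to $(z_1,\dots,z_n)$. In both cases, use Theorem 1 and Lemma 2(a).

For the lower bounds, fix a closed ball $\mathcal K\subset\Omega$. For $S_2$, let $z$ be an argument of rank $j=d$. For $S_1$, let $z=(z_1,\dots,z_n)$ and $j=\bar d$. By Lemma 2(b), the gap at $x\in\mathcal K$ is at least $c\operatorname{dist}(z(x),z(P))^2$.

Since $z$ has constant rank $j$ near $\mathcal K$, the points of $\mathcal K$ whose images lie within $s$ of a given point have volume at most $Cs^j$. Thus, if $|P|\le r$, the distance is at least $c'r^{-1/j}$ on half of $\mathcal K$. This bounds both the volume and the maximum of the gap from below. □

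*Remark 2.* The set $S_2$ uses at most $nr$ cuts, and matching its optimal gap with $S_1$ takes $\Theta(r^{\bar d/d})$ cuts. Under Assumption A, this settles in terms of the gap the question raised before Proposition 4 of [16]: a comparable number of cuts suffices if and only if $d=\bar d$.

### 3.2. Curvature densities

Call $v$ *dominant* if $d_v=d$, and let $I$ be the set of dominant indices. A *group* is a nonempty set $\alpha\subseteq I$ whose arguments have the same fibers on $X$. That is, $z_u(x)=z_u(x')$ if and only if $z_v(x)=z_v(x')$, for all $u,v\in\alpha$. A single dominant index is a group.

The map $z_\alpha=(z_v)_{v\in\alpha}$ has the same fibers, and hence maximal rank $d$. The projection of $M_\alpha=z_\alpha(X)$ onto each $z_v(X)$, $v\in\alpha$, is a homeomorphism. We may therefore regard $B_v$ as a function on $M_\alpha\times M_\alpha$.

Remove from $M_\alpha$ three closed sets:

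- the exceptional set in Lemma 1;
- the images of points at which some $z_v$, $v\in\alpha$, has rank below $d$;
- the points at which some $\nabla^2\varphi_v$, $v\in\alpha$, is singular.

What remains is a $d$-dimensional manifold $G_\alpha$ that is open in $M_\alpha$. By Lemma 1, the rank theorem and analyticity, its preimage has full measure in $X$. The projections are immersions on $G_\alpha$.

In local coordinates $\xi\in\mathbb R^d$ on $G_\alpha$, the Hessian of $\varphi_v$ pulls back to a positive definite matrix $g_v(\xi)$. Locally uniformly,

$$B_v(\xi,\xi')=\tfrac12(1+o(1))\,g_v(\xi)[\xi'-\xi]\qquad\text{as }\xi'\to\xi. \tag{5}$$

The image of the measure $\lambda_vt_v\,dx$ under $z_\alpha$ has an integrable density $a_v(\xi)$. Put $H_v=a_vg_v$. At almost every $\xi$, the $a_v$ with $v\in\alpha$ are all positive or all zero.

For a probability measure $\mu$ on $X$, let $\pi_\alpha$ be its image under $z_\alpha$. Let $\rho_\alpha(\xi)$ be the density of the absolutely continuous part of $\pi_\alpha$ on $G_\alpha$.

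A coordinate change with Jacobian $L$ replaces $H_v$ by $|\det L|\,L^{\mathsf T}H_vL$ and $\rho_\alpha$ by $|\det L|\,\rho_\alpha$. Hence

$$\Phi(\mu)=\frac12\sum_{v\in I}\int_{G_v}(\det H_v)^{1/d}\,\rho_v^{-2/d}\,d\xi$$

does not depend on the coordinates. We use the convention $0\cdot\infty=0$. The $v$th term may be computed on any group containing $v$. Put $\Phi^*=\inf_\mu\Phi(\mu)$.

For $f\ge0$ and $\int\rho\le1$, Hölder's inequality gives

$$\int f\rho^{-2/d}\ge\Big(\int f^{d/(d+2)}\Big)^{(d+2)/d}, \tag{6}$$

with equality for the probability density proportional to $f^{d/(d+2)}$. In particular, $\Phi^*>0$.

### 3.3. Random linearization points

Call $\mu$ *regular* if, for some $c>0$, it dominates $c$ times Lebesgue measure on $X$ and

$$\mu\{p\mid|z_v(p)-z_v(x)|\le s\}\ge cs^d\qquad\text{for all }v,\ x\in X,\ 0<s\le1.$$

If $d=k$, the uniform distribution is regular. Regular measures always exist. Push Lebesgue measure through the parametrizations of Lemma 1, lift the results to $X$ by Borel sections, and average them with the uniform distribution.

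Put $\kappa_d=\Gamma(1+2/d)\,\omega_d^{-2/d}$.

**Theorem 3.** *Under Assumption A, let $P_r$ consist of $r$ independent samples from a regular measure $\mu$. For almost every $x\in X$,*

$$r^{2/d}\,\mathbb E\,e_2(x;P_r)\to\frac{\kappa_d}{2}\sum_{v\in I}\lambda_v(x)t_v(x)\,\big((\det g_v)^{1/d}\rho_v^{-2/d}\big)(z_v(x)).$$

*Moreover, $r^{2/d}\,\mathbb EV_2(P_r)\to\kappa_d\Phi(\mu)<\infty$.*

*Proof.* Regularity gives

$$\Pr\{\operatorname{dist}(z_v(x),z_v(P_r))>sr^{-1/d}\}\le e^{-c's^d}.$$

So $r^{2/d}e_2(x;P_r)$ and $r^{2/d}\min_pD_v(x,p)$ have second moments bounded uniformly in $x$ and $r$. By Lemma 2(c), we may compute the limit atom by atom.

If $d_v<d$ and $x\in\Omega$, the measure in the definition of regularity is at least $c_xs^{d_v}$. Such an atom contributes zero.

Let $v$ be dominant. By (5) and differentiation of measures, for almost every $\xi\in G_v$,

$$r\,\pi_v\{\xi'\mid B_v(\xi,\xi')\le sr^{-2/d}\}\to\rho_v(\xi)\,\omega_d\,(2s)^{d/2}(\det g_v(\xi))^{-1/2}.$$

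The probability that no sample falls in this set tends to the exponential of minus the right side. Integrating over $s>0$ gives $\frac12\kappa_d(\det g_v)^{1/d}\rho_v^{-2/d}$, which proves the first claim. Bounded convergence in $x$ proves the second. □

## 4. Optimal linearization points

### 4.1. A local problem

A *pattern* is a finite union of translates of a full-rank lattice in $\mathbb R^d$, with one point per unit volume. Write $\langle\cdot\rangle$ for the mean of a periodic function. For a tuple $\mathbf H=(H_v)$ of positive definite matrices, define

$$\mathcal D(\Lambda,\mathbf H)=\Big\langle\sum_v\min_{c\in\Lambda}H_v[\xi-c]\Big\rangle,\qquad q(\mathbf H)=\inf_\Lambda\mathcal D(\Lambda,\mathbf H),$$

where $\Lambda$ ranges over patterns. Set $q(0)=0$.

Both functions are monotone and homogeneous in $\mathbf H$, and hence continuous at positive definite tuples. Also $q(L^{\mathsf T}\mathbf HL)=|\det L|^{2/d}q(\mathbf H)$. By scaling, a periodic set of density $\varrho$ has $\mathcal D\ge q(\mathbf H)\varrho^{-2/d}$.

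For a single identity matrix, $q$ is Zador's constant $q_d$. It is known [8] that

$$q_1=\tfrac1{12},\qquad q_2=\tfrac5{18\sqrt3},\qquad q_d\ge\tfrac d{d+2}\,\omega_d^{-2/d}.$$

The value $q_2$ is attained by the hexagonal lattice.

**Proposition 2.** *For positive definite matrices $H_v$,*

$$q_d\sum_v(\det H_v)^{1/d}\le q(\mathbf H)\le q_d\Big(\det\sum_vH_v\Big)^{1/d}.$$

*Both inequalities are equalities if the $H_v$ are proportional. Otherwise, the second is strict.*

*Proof.* The first inequality optimizes each term separately. The second uses the same point $c$ in all terms. The two outer expressions agree for proportional matrices.

For strictness, normalize $\sum_vH_v$ to the identity. Suppose that some $H=H_v$ is not scalar and that $q(\mathbf H)=q_d$. Choose patterns $\Lambda_j$ whose mean squared Euclidean distance tends to $q_d$. Let $\zeta_j(\xi)$ and $\zeta_j'(\xi)$ be $\xi$ minus a nearest point of $\Lambda_j$, in the Euclidean metric and the $H$-metric respectively.

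We first keep these two fields apart. Both $\zeta_j$ and $H\zeta_j'$ are gradients of periodic Lipschitz functions, so they have mean zero. At a frequency $\nu\ne0$, the Fourier coefficients of $\zeta_j$ and $\zeta_j'$ are multiples of $\nu$ and $H^{-1}\nu$. Therefore

$$\langle|\zeta_j-\zeta_j'|^2\rangle\ge\sum_{\nu\ne0}|\hat\zeta_j(\nu)|^2\sin^2\angle(\nu,H^{-1}\nu).$$

The spherical average $c_H$ of the last factor is positive. By averaging over rotations, we may rotate each $\Lambda_j$ so that

$$\langle|\zeta_j-\zeta_j'|^2\rangle\ge c_Hq_d. \tag{7}$$

We now show that the left side of (7) tends to zero. Put $\Delta_j=H[\zeta_j]-H[\zeta_j']\ge0$. Since

$$q_d\le\mathcal D(\Lambda_j,\mathbf H)\le\langle|\zeta_j|^2\rangle-\langle\Delta_j\rangle,$$

we have $\langle\Delta_j\rangle\to0$. For $t\in\mathbb R^d$, the function $\Theta_j(\xi)=H[\zeta_j'(\xi)+t]-H[\zeta_j'(\xi+t)]$ is nonnegative and has mean $H[t]$. From $H[\zeta_j(\xi)+t]\ge H[\zeta_j'(\xi+t)]$ we obtain

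$$2\,t\cdot H(\zeta_j'-\zeta_j)\le\Theta_j+\Delta_j.$$

Take means of positive parts, with $t$ equal to $\pm s$ times a coordinate vector. Letting $j\to\infty$ and then $s\to0$ gives $\langle|\zeta_j-\zeta_j'|\rangle\to0$.

To pass to squares, fix $\ell>0$. Add to $\Lambda_j$ a periodic set of covering radius at most $\ell$ and density at most $C\ell^{-d}$. A maximal $\ell$-separated set on a large multiple of the period torus will do. This shows that

$$\langle\min(|\zeta_j|^2,\ell^2)\rangle\ge q_d(1+C\ell^{-d})^{-2/d}.$$

Hence $\limsup_j\langle(|\zeta_j|^2-\ell^2)_+\rangle\to0$ as $\ell\to\infty$. Since $|\zeta_j'|\le C|\zeta_j|$, it follows that $\langle|\zeta_j-\zeta_j'|^2\rangle\to0$. This contradicts (7). □

Fix a partition of $I$ into $m$ groups, and write $\mathbf H_\alpha=(H_v)_{v\in\alpha}$. Define

$$\Psi(\mu)=\frac12\sum_\alpha\int_{G_\alpha}q(\mathbf H_\alpha)\,\rho_\alpha^{-2/d}\,d\xi,\qquad\Psi^*=\inf_\mu\Psi(\mu).$$

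This too is independent of coordinates. If $d=1$, or if all groups are singletons, then $\Psi=q_d\Phi$.

### 4.2. The lower bound

Fix $\eta\in(0,1)$. By (4), for large $r$ there is a set $N_r$ of at most $\eta r$ points with $\operatorname{dist}(z_v(x),z_v(N_r))\le C_\eta r^{-1/d_v}$ for all $x$ and all nonconstant $z_v$.

Suppose that $P_r\supseteq N_r$. For $v\in\alpha$, the functions

$$\delta_{v,r}(\xi)=r^{2/d}\min_{p\in P_r}B_v(\xi,z_\alpha(p))$$

are bounded by a constant $K=K(\eta)$. Lemma 2 and bounded convergence give

$$r^{2/d}V_2(P_r)=\sum_\alpha\int_{G_\alpha}\sum_{v\in\alpha}a_v\delta_{v,r}\,d\xi+o(1). \tag{8}$$

The next proof adapts the localization method of quantization theory [3, 8].

**Proposition 3.** *For every partition of $I$ into groups, $\liminf_r r^{2/d}V_2(r)\ge\Psi^*$.*

*Proof.* Adding points does not increase the gap. So consider sets $P_r\supseteq N_r$ with $|P_r|\le(1+\eta)r$, along a subsequence that attains the lower limit of $r^{2/d}V_2(P_r)$. Passing to a further subsequence, the uniform measures on $P_r$ converge weakly to some $\mu$, and $\delta_{v,r}\to\delta_v$ weak-$*$ in $L^\infty(G_\alpha)$.

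Let $\xi_0$ be a Lebesgue point of the $\delta_v$ at which $\pi_\alpha$ has derivative $\rho_\alpha(\xi_0)$ and the $a_v$ are positive. Fix $\epsilon>0$. Let $W$ be a small closed coordinate cube centered at $\xi_0$, and let $W'$ be its dilation by $1+\epsilon$.

For large $r$ and $\xi\in W$, all minimizers in the definition of $\delta_{v,r}(\xi)$ have images in $W'$. There are at most $(1+\eta)r(\pi_\alpha(W')+o(1))$ such images. Repeat them periodically with period cell $W$. This can only decrease distances, so (5) and the definition of $q$ give

$$\frac1{|W|}\int_W\sum_{v\in\alpha}a_v(\xi_0)\delta_v\,d\xi\ge\frac{1-\epsilon}2\,q(\mathbf H_\alpha(\xi_0))\Big(\frac{(1+\eta)\pi_\alpha(W')}{|W|}\Big)^{-2/d}.$$

Shrink $W$ and then let $\epsilon\to0$. Almost everywhere,

$$\sum_{v\in\alpha}a_v\delta_v\ge\tfrac12(1+\eta)^{-2/d}q(\mathbf H_\alpha)\rho_\alpha^{-2/d}.$$

The $a_v$ are integrable, so (8) yields $\liminf_r r^{2/d}V_2(r)\ge(1+\eta)^{-2/d}\Psi^*$. Let $\eta\to0$. □

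### 4.3. Constructing points that serve all groups

We first reduce to well-behaved measures. Let $\Omega'=\Omega\cap\bigcap_\alpha z_\alpha^{-1}(G_\alpha)$, an open set of full measure.

**Lemma 3.** *For every probability measure $\mu$ on $X$, there are probability measures $\mu_j$ with continuous densities, compactly supported in $\Omega'$, whose image densities satisfy $\liminf_j\rho_{\alpha,j}\ge\rho_\alpha$ almost everywhere on each $G_\alpha$.*

*Proof.* Let $\mu^\epsilon$ be the law of $x+\epsilon(x'-x)$, where $x\sim\mu$ and $x'$ is independent and uniform on $X$. This measure is absolutely continuous.

Fix $\alpha$. Restrict $\mu$ to the preimage of a suitable Borel subset of $G_\alpha$, to obtain $\tilde\mu\le\mu$ with image exactly $\rho_\alpha\,d\xi$. We claim that the image of $\tilde\mu^\epsilon$ tends to $\rho_\alpha\,d\xi$ in total variation.

Near $x_0\in z_\alpha^{-1}(G_\alpha)$, the $d$ coordinates of $z_\alpha$ can be completed to a local diffeomorphism $Z$ of $\mathbb R^k$. By the change of variables formula, as $(x,\epsilon)\to(x_0,0)$, the law of

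$$\epsilon^{-1}\big(Z(x+\epsilon(x'-x))-Z(x)\big)$$

tends in total variation to the law of $\nabla Z(x_0)(x'-x_0)$.

Given $\tau>0$, we can therefore split all but mass $\tau$ of $\tilde\mu$ into finitely many pieces with the following property. For small $\epsilon$, and up to a relative error $\tau$ in total variation, smoothing a piece convolves its image with the law of $\epsilon$ times a fixed bounded random vector. Each image has an integrable density, so these convolutions converge to it in $L^1$. This proves the claim.

Now approximate $\mu^\epsilon\ge\tilde\mu^\epsilon$ in total variation by continuous probability densities with compact support in $\Omega'$. We obtain $\mu_j$ with $\int(\rho_\alpha-\rho_{\alpha,j})_+\to0$ for every $\alpha$. A subsequence has the stated property. □

We also need Kahn's fractional form of the theorem of Frankl, Rödl [7] and Pippenger.

**Lemma 4 ([13]).** *For every $m$ and $\eta>0$ there is $\gamma>0$ with the following property. Let the edges of a finite $m$-uniform hypergraph carry nonnegative weights. Suppose that the edges through any vertex have total weight at most $1$, and those through any two distinct vertices have total weight at most $\gamma$. Then there is a matching whose size is at least $1-\eta$ times the total weight.*

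**Proposition 4.** *Suppose that $Q_u+Q_v$ has rank greater than $d$ somewhere in $X$ whenever $u$ and $v$ lie in different groups. Then $\limsup_r r^{2/d}V_2(r)\le\Psi^*$.*

*Proof.* Fix $\eta\in(0,1)$, and let $N_r$ and $K$ be as in Section 4.2. Define

$$\Psi_K(\mu)=\sum_\alpha\int_{G_\alpha}\min\Big\{K\sum_{v\in\alpha}a_v,\ \tfrac12q(\mathbf H_\alpha)\rho_\alpha^{-2/d}\Big\}\,d\xi.$$

By Lemma 3 and Fatou's lemma, there is $\mu$ with a continuous density, compactly supported in $\Omega'$, such that $\Psi_K(\mu)\le\Psi^*+\eta$. Each $\pi_\alpha$ then has a continuous, compactly supported density $\rho_\alpha$.

Let $\alpha\ne\alpha'$. On $\Omega'$, the map $(z_\alpha,z_{\alpha'})$ has rank greater than $d$. So, locally, the $d$ coordinates of $z_\alpha$ and one component of $z_{\alpha'}$ belong to a coordinate system on $\mathbb R^k$. A finite partition of unity on the support of $\mu$ gives two facts:

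- (i) The set on which $z_\alpha$ and $z_{\alpha'}$ lie within $s$ of prescribed values has $\mu$-measure at most $Cs^{d+1}$.
- (ii) Under $\mu$, almost every conditional law of $z_{\alpha'}$ given $z_\alpha$ has no point masses.

*Step 1: Patterns.* By Lusin's theorem, choose a compact set $\mathcal K_\alpha\subset\{\rho_\alpha>0\}$ on which the $a_v$ are continuous and positive, such that

$$\int_{\{\rho_\alpha>0\}\setminus\mathcal K_\alpha}K\sum_{v\in\alpha}a_v\,d\xi\le\eta.$$

Cover the support of $\rho_\alpha$ by finitely many small coordinate balls $O$, each with a pattern $\Lambda_O$ satisfying

$$\mathcal D(\Lambda_O,\mathbf H_\alpha(\xi))<(1+\eta)\,q(\mathbf H_\alpha(\xi))\qquad\text{on }\overline O\cap\mathcal K_\alpha. \tag{9}$$

Choose one radius $b>0$ so small that the closed balls of radius $b$ about the points of each pattern are disjoint. Require also that (9) persists when each term $H_v[\,\cdot-c]$ in $\mathcal D$ is replaced by its maximum as $c$ moves in its ball. The balls cover the fraction $\beta=\omega_db^d$ of space.

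*Step 2: Targets.* Let $0<\tau<\eta$, to be fixed in Step 3. In each $G_\alpha$, choose finitely many disjoint open *cells* $E$, with null boundaries and diameter at most $\tau$, such that:

- each $E$ lies in one of the balls $O$, whose coordinates and pattern it inherits;
- $\rho_E\le\rho_\alpha\le(1+\tau)\rho_E$ on $E$, for a constant $\rho_E>0$;
- the cells have total $\pi_\alpha$-measure at least $1-\tau$ and cover almost all of $\mathcal K_\alpha$.

Such cells are obtained by covering a large compact subset of $\{\rho_\alpha>0\}$ with small balls and removing overlaps.

For each cell, draw an independent shift $\theta_E$, uniform on a period cell of $\Lambda_O$. Surround each point of $(r\rho_E)^{-1/d}(\Lambda_O+\theta_E)$ by a ball of radius $b(r\rho_E)^{-1/d}$. Call such a ball a *target* if it lies in $E$.

Each target in $E$ has volume $\beta/(r\rho_E)$. Uniformly in the shifts, the number $n_\alpha$ of targets in $G_\alpha$ satisfies

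$$n_\alpha\le r\sum_E\rho_E|E|+o(r)\le r+o(r).$$

*Step 3: A nearly regular hypergraph.* The vertices are the targets, and an edge consists of one target $T_\alpha$ from each group. Give the edge the weight

$$r\beta^{-m}\,\mu\{x\mid z_\alpha(x)\in T_\alpha\text{ for all }\alpha\}.$$

Let $\deg T$ be the total weight of the edges through $T$. By (i), the total weight through any two distinct vertices is $O(r^{-1/d})$.

Let $\chi_\alpha$ be the indicator of the union of the targets in $G_\alpha$. Put

$$W_\alpha(x)=\prod_{\alpha'\ne\alpha}\beta^{-1}\chi_{\alpha'}(z_{\alpha'}(x)),$$

and let $Y_\alpha(\xi)$ be the conditional expectation of $W_\alpha$ under $\mu$, given $z_\alpha=\xi$. For a target $T\subset E\subset G_\alpha$,

$$\deg T-1=r\beta^{-1}\int_T(Y_\alpha\rho_\alpha-\rho_E)\,d\xi.$$

Consequently,

$$\Delta:=\sum_T|\deg T-1|\le r\beta^{-1}\sum_\alpha\Big(\int|Y_\alpha-1|\,d\pi_\alpha+\tau\Big). \tag{10}$$

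Let $x$ and $x'$ have law $\mu$, have the same value of $z_\alpha$, and be conditionally independent given that value. Then $\int(Y_\alpha-1)^2d\pi_\alpha$ is the mean of $(W_\alpha(x)-1)(W_\alpha(x')-1)$ over such pairs.

Fix a pair for which $z_{\alpha'}(x)$ and $z_{\alpha'}(x')$ lie in two different cells for every $\alpha'\ne\alpha$. For large $r$, the factors of $W_\alpha(x)$ and $W_\alpha(x')$ are independent over the shifts, and each has mean one. Such a pair contributes zero in expectation. Any pair contributes at most $\beta^{-2m}$. Hence

$$\limsup_r\,\mathbb E\int(Y_\alpha-1)^2d\pi_\alpha\le\beta^{-2m}\Big(2m\tau+\sum_{\alpha'\ne\alpha}\Pr\{|z_{\alpha'}(x)-z_{\alpha'}(x')|\le\tau\}\Big).$$

Neither $\beta$ nor the law of the pair depends on $\tau$. By (ii), the right side tends to zero with $\tau$. In view of (10), we can fix $\tau$ so that, for every large $r$, some choice of shifts gives $\Delta\le\eta r$.

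*Step 4: Points.* Divide each edge weight by the maximum of $1$ and the degrees of its vertices. All degrees are now at most one, and the total weight has decreased by at most $\Delta$. Before the division, the total weight was at least $n_\alpha-\Delta$ for each $\alpha$.

For large $r$, Lemma 4 therefore gives a matching of edges of positive weight that misses at most $\eta n_\alpha+2\Delta$ targets of each group $\alpha$. For each matched edge, choose a point of $X$ whose images lie in all its targets. Add one point for each missed target, and add $N_r$. The resulting set $P_r$ has an image in every target, and for large $r$,

$$|P_r|\le(1+(3m+2)\eta)\,r.$$

*Step 5: The gap.* By (5), uniformly on compact subsets of $E\cap\mathcal K_\alpha$,

$$\sum_{v\in\alpha}a_v\delta_{v,r}(\xi)\le\tfrac12(1+o(1))\,\rho_E^{-2/d}\,\Xi\big(\xi,(r\rho_E)^{1/d}\xi-\theta_E\big),$$

where

$$\Xi(\xi,\zeta)=\sum_{v\in\alpha}\ \min_{c\in\Lambda_O}\ \max_{|c'-c|\le b}H_v(\xi)[\zeta-c'].$$

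The function $\Xi$ is continuous, and periodic in $\zeta$. Its mean in $\zeta$ is at most $(1+\eta)q(\mathbf H_\alpha(\xi))$ by Step 1. When we integrate over a fixed measurable subset of $E\cap\mathcal K_\alpha$, the rapidly oscillating second argument averages out, uniformly in $\theta_E$.

Use this estimate on the part of $\mathcal K_\alpha$ where the second entry of the minimum in $\Psi_K$ is the smaller one. Use $\delta_{v,r}\le K$ everywhere else. Since $\rho_E^{-2/d}\le(1+\eta)^2\rho_\alpha^{-2/d}$ on $E$, equation (8) gives

$$\limsup_r r^{2/d}V_2(P_r)\le(1+\eta)^3\Psi_K(\mu)+m\eta.$$

Combine this with the bound on $|P_r|$ and the monotonicity of $V_2(r)$, and let $\eta\to0$. □

### 4.4. The optimal gap

**Condition B.** For any two dominant indices $u$ and $v$, either $z_u$ and $z_v$ have the same fibers on $X$, or $Q_u+Q_v$ has rank greater than $d$ somewhere in $X$.

This condition holds whenever the dominant arguments are affine, and whenever they are injective. For $d=1$, it fails only if two arguments are functionally dependent without determining each other, as are $x$ and $x^2$ on $[-1,1]$.

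**Theorem 4.** *Under Assumption A, $0<\Phi^*<\infty$ and*

$$q_d\,\Phi^*\le\liminf_{r\to\infty}r^{2/d}V_2(r)\le\limsup_{r\to\infty}r^{2/d}V_2(r)\le\kappa_d\,\Phi^*,$$

*where $\kappa_d/q_d\le\Gamma(2+2/d)$. If Condition B also holds, then*

$$\lim_{r\to\infty}r^{2/d}V_2(r)=\Psi^*,$$

*where $\Psi^*$ is formed with the maximal groups. This limit equals $q_d\Phi^*$ if $d=1$ or if all maximal groups are singletons.*

*Proof.* Positivity follows from (6), and finiteness from Theorem 3. The lower bound is Proposition 3 for the partition into singletons.

For the upper bound, let $\mu_0$ be regular. For every $\mu$ and $\eta\in(0,1)$, the measure $(1-\eta)\mu+\eta\mu_0$ is regular. Its value of $\Phi$ is at most $(1-\eta)^{-2/d}\Phi(\mu)$. Apply Theorem 3, let $\eta\to0$, and take the infimum over $\mu$. The bound on $\kappa_d/q_d$ follows from $q_d\ge\frac d{d+2}\omega_d^{-2/d}$.

Under Condition B, Propositions 3 and 4 both apply to the maximal groups. □

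When $d=k$, the two relaxations converge at the same rate, and the constants decide the comparison.

**Corollary 1.** *Suppose that Assumption A holds, that $d=k$, and that the dominant arguments are injective on $X$. Then*

$$\lim_{r\to\infty}\frac{V_2(r)}{V_1(r)}=\left(\frac{\int_Xq\big((Q_v)_{v\in I}\big)^{k/(k+2)}dx}{\int_X\big(q_k(\det\nabla^2h)^{1/k}\big)^{k/(k+2)}dx}\right)^{(k+2)/k}.$$

*This limit equals one if every $Q_v(x)$ is a multiple of $\nabla^2h(x)$ for almost every $x$. Otherwise, it is less than one. For $r$ independent uniform points and almost every $x$,*

$$\lim_{r\to\infty}\frac{\mathbb E\,e_2(x;P_r)}{\mathbb E\,e_1(x;P_r)}=\frac{\sum_v(\det Q_v(x))^{1/k}}{\big(\det\sum_vQ_v(x)\big)^{1/k}}.$$

*Proof.* The dominant indices form one group. Almost everywhere, $x$ itself serves as a coordinate, and $H_v=Q_v$. Moreover, $S_1$ is the relaxation $S_2$ of the decomposition whose only atom is $h$.

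Apply Theorem 4, with (6), and Theorem 3 to both decompositions. This gives the two limits. The equality case follows from Proposition 2, because adding a nonzero positive semidefinite matrix to $\sum_{v\in I}Q_v\succ0$ strictly increases its determinant. □

*Remark 3.* For random points, the containment of [16] thus becomes Minkowski's determinant inequality in the limit. For $k=1$, all curvatures are proportional. The gain exhibited in [16] for $(x^2)^2$ on $[1,4]$ therefore disappears, in relative terms, as the number of optimal points grows.

## 5. Illustrative examples

### 5.1. Example 1

On $X=[0,1]^2$, consider

$$h(x)=x_1^2+x_2^2-x_1x_2=\tfrac12x_1^2+\tfrac12x_2^2+\tfrac12(x_1-x_2)^2.$$

Here $d=1$ and $\bar d=2$, and Condition B holds. Each point has two coordinates but must serve three atoms.

The densities $a_v$ are $1$ and $1$ on $[0,1]$, and $1-|\xi|$ on $[-1,1]$. By (6),

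$$\Phi^*\ge\tfrac12\big(1+1+(3/2)^3\big)=\tfrac{43}{16}.$$

Equality holds if there is a law under which $x_1$ and $x_2$ are uniform and $x_1-x_2$ has density $\frac23(1-|\xi|)^{1/3}$. This density is a mixture of uniform densities on intervals $[-s,s]$ with $0<s\le1$.

For each $s$, take $b_1,b_2\in\mathbb R^3$ of length $\frac12$ with $|b_1-b_2|=s$. Put $x_i=\frac12+b_i\cdot\theta$, where $\theta$ is uniform on the unit sphere. By Archimedes' projection theorem, each $x_i$ is uniform on $[0,1]$ and $x_1-x_2$ is uniform on $[-s,s]$. Mixing over $s$ gives the required law.

Since $\det\nabla^2h=3$, Theorem 4 yields

$$V_2(r)\sim\frac{43}{192\,r^2},\qquad V_1(r)\sim\frac5{36\,r}.$$

Asymptotically, $r$ points after decomposition are worth $\frac{80}{129}r^2$ points before it.

### 5.2. Example 2

On any polygon, write $h(x)=2|x|^2$ as the sum of the bivariate atoms $\frac12(x_1^2+3x_2^2)$ and $\frac12(3x_1^2+x_2^2)$. Now $d=\bar d=2$.

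The lattice generated by $(1,1)$ and $(1,-1)$ is hexagonal in both Hessian metrics. After scaling, it attains the lower bound of Proposition 2, so $q(Q_1,Q_2)=2\sqrt3\,q_2$. Corollary 1 gives

$$V_2(r)/V_1(r)\to\sqrt3/2.$$

## 6. Conclusions

For decompositions satisfying Assumption A, the benefit of linearizing part by part is governed by the terms of the identity $\nabla^2h=\sum_vQ_v$. Their largest rank fixes the convergence rate, and the benefit is unbounded exactly when this rank is below that of the Hessian. Under Condition B, the optimal gap volume has an exact asymptotic constant.

Two questions remain open. When Condition B fails, we have bounded the constant within a factor $\Gamma(2+2/d)$ but have not proved that the limit exists. For the maximal gap $U_2(r)$, we have determined only the order.
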